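\documentclass[10pt]{article}
\usepackage{times}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\cN}{\mathcal{N}}
\begin{document}
\title{Removing the harmonic energy error from the Hybrid Monte Carlo method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct a Hybrid Monte Carlo algorithm that retains the Verlet integrator, leaves general targets exactly invariant, and accepts every proposal when the target is Gaussian, in any dimension and for all stable step-lengths. The kinetic energy in the accept/reject test is modified by means of a reference matrix $\Lambda$ (the precision matrix in the Gaussian case), used only in matrix--vector products, and the momentum is carried over between Markov steps. For other targets the test involves only the anharmonic part of the potential. Terms that depend on a single coordinate may be removed from the test as well, at the price of scalar quantile computations.

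Suppose that the potential is $m$-strongly convex and consists of convex single-coordinate terms and a convex interaction whose Hessian stays within $F$ of $\Lambda$ in trace norm, where $0\preceq\Lambda\preceq L$ and $m\leq L$. We prove that, from a warm start in the extended phase space, the expected number of force evaluations is of order $\sqrt{L/m}+F/m$, up to logarithms of the accuracy and the warmness. The dimension does not appear. We also prove that some memory is necessary: no Markov chain on the positions alone that preserves all Gaussian targets with spectrum in a given interval, and accesses them through force evaluations, decorrelates at a cost independent of the dimension.
\end{abstract}\bigskip

\noindent AMS numbers: 65C05, 65P10, 60J22

\noindent Keywords: Hybrid Monte Carlo method, Verlet method, modified Hamiltonian, acceptance probability, overrelaxation, relative entropy, mixing time

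\section{Introduction}

This paper shows that the energy errors that limit the Hybrid Monte Carlo (HMC) method on Gaussian targets may be eliminated, without giving up either the Verlet integrator or exactness for other targets. In HMC \cite{duane} a proposal is generated by integrating Hamilton's equations from a random momentum, and is then accepted or rejected according to the error in energy. That error is extensive. For products of $d$ identical factors, Gaussian ones included, the Verlet step-length $h$ has to shrink like $d^{-1/4}$ if the acceptance rate is to be maintained \cite{tuning}.

Blanes, Casas and Sanz-Serna \cite{bcss} proposed to judge integrators by their behavior on Gaussian targets at values of $h$ comparable with the stability limit. They bounded the mean energy error by $\sum_j\rho(\omega_jh)$, where the $\omega_j$ are the frequencies of the target and $\rho$ depends on the integrator, and they made $\rho$ small by using several stages. Processing reduces it further \cite{processed}. However small $\rho$ is, the sum grows with $d$. The standard ways of avoiding this growth have costs of their own. Integrating the Gaussian part exactly \cite{hilbert} requires a factorization or a matrix function. Sampling from a shadow Hamiltonian \cite{shadow} requires reweighting. Langevin integrators that are exact for Gaussians \cite{lm} are biased for other targets.

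We leave the integrator alone and change the distribution of the momentum. We consider potentials that consist of a quadratic form with matrix $\Lambda$, of terms that depend on one coordinate each, and of a smooth remainder $W$. There are three results.
\begin{enumerate}
\item The new algorithm preserves the target exactly, and only $W$ enters its accept/reject tests (Theorem \ref{th:valid}). If $W=0$ there are no rejections, for any $d$ and any $h$ with $h^2\|\Lambda\|<4$. In the language of \cite{bcss}, $\rho\equiv0$ is achieved with one stage. The single-coordinate terms, if present, are handled through scalar distribution functions and need not be convex.
\item Under convexity hypotheses, the cost from a warm start is of order $\sqrt{L/m}+F/m$, up to logarithms of the accuracy and the warmness (Theorem \ref{th:cost}). Here $m$ is the strong convexity constant, $L\geq m$ bounds $\Lambda$, and $F$ bounds the trace norm of $\nabla^2W$. Thus the anharmonicity takes the place of the dimension. When $F=0$, all observables decorrelate at stationarity within $\mathcal{O}(\sqrt{L/m})$ force evaluations.
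\item No exact algorithm whose only state is the position, and which sees Gaussian targets through force evaluations, has the last property (Theorem \ref{th:lower}). This covers HMC with fresh momenta, whatever the explicit integrator or the acceptance rule.
\end{enumerate}

Let us compare with the available bounds, writing $\kappa=L/m$ and omitting logarithms. For Metropolized Verlet schemes on Gaussian targets the cost $\sqrt\kappa\,d^{1/4}$ was obtained in \cite{apers}. Square-root dependence on $\kappa$ has recently been extended to non-Gaussian targets \cite{bourabee}, \cite{ober}, with bounds that contain a power of $d$ even in the Gaussian case. Among samplers that only approximate the target, that of \cite{fors} needs $\sqrt\kappa$ times a power of $\log d$ on Gaussians, that of \cite{liuchewi} needs $\kappa\sqrt d$ for composite potentials, and $d^{\varepsilon}$ queries suffice for $\kappa\leq2$ and fixed accuracy if the work between queries is not counted \cite{subpoly}. Our bound is of interest when $F$ is moderate. For a general smooth potential $F$ may be as large as $L\sqrt d$, and then we only recover the order $\kappa\sqrt d$.

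Several of our ingredients have precedents. Persistent momenta go back to Horowitz \cite{horowitz}, and nonstandard kinetic energies are studied in \cite{stoltz}. Auxiliary Gaussian variables that decouple the coordinates are used in \cite{martens}, \cite{marnissi}. Reflection within a conditional distribution is the overrelaxation of Adler \cite{adler} and Neal \cite{neal}. The closest algorithms are the reflected proximal samplers of \cite{pbps}, \cite{reflected}, which obtain acceleration by alternating a Gaussian reflection with a conditional half-turn; see also \cite{accgibbs} for conditionally conjugate models. In those terms, our kinetic energy is the choice that makes one Verlet time-step an exact half-turn for every quadratic potential. In the analysis we pair the momentum with an optimal transport displacement, an idea introduced by Lu \cite{lu} in continuous time and applied to idealized HMC in \cite{mw}, \cite{mitra}. We pass from entropy decay to conductance in the manner of Bou-Rabee \cite{bourabee}.

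Section 2 describes the algorithm and Section 3 studies its acceptance probability. The cost bound is stated in Section 4 and proved in Section 5. Section 6 deals with algorithms that discard the momentum, and Section 7 concludes.

\section{HMC with a modified kinetic energy}

The target is $\pi(q)\propto\exp(-V(q))$, $q\in\R^d$, with
\begin{equation}\label{eq:V}
V(q)=U(q)+\sum_{j=1}^dv_j(q_{(j)}),\qquad U(q)=\frac12q^T\Lambda q+W(q).
\end{equation}
We assume throughout that $U\in C^2(\R^d)$ and that $\exp(-V)$ is integrable. Each $v_j$ is finite and continuous on an open interval, equals $+\infty$ outside it, and is bounded below by an affine function. The choice $v_j\equiv0$ is allowed, and the reader may wish to keep it in mind.

The symmetric matrix $\Lambda$ is selected by the user, and (\ref{eq:V}) then defines $W$. A natural choice is the Hessian of $U$ at some fixed point, which makes $W$ affine whenever $U$ is quadratic. We shall only need products of $\Lambda$ with vectors and a bound for its operator norm $\|\Lambda\|$.

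\subsection{The model problem}

For the oscillator with energy $(p^2+\omega^2q^2)/2$, the position Verlet integrator conserves exactly the quantity
$$
\frac12\Big(1-\frac{h^2\omega^2}{4}\Big)p^2+\frac12\omega^2q^2,
$$
see \cite{bcss}, Section 4.1. The potential energy here is the true one. All of the error has been placed in the kinetic energy, which has no effect on the marginal distribution of $q$. This suggests that we set
$$
\sigma=h/2,\qquad A=\sigma^2\Lambda,\qquad\Omega=\Id-A,
$$
and work with
\begin{equation}\label{eq:H}
H_h(q,p)=\frac12p^T\Omega p+V(q),\qquad\Pi\propto\exp(-H_h).
\end{equation}
The matrix $\Omega$ is positive definite if $h^2\|\Lambda\|<4$, which is the Verlet stability condition. The $q$-marginal of $\Pi$ is $\pi$ for {\em every} $V$, so that no reweighting is needed. Note that (\ref{eq:H}) is not a change of mass matrix, because the dynamics will still be integrated with unit masses.

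\subsection{The integrator}

Let $x=q+\sigma p$ be the position after half a time-step of free flight. We shall often use $(q,x)$ as coordinates in phase space. Denote by $\gamma_x$ the probability measure
\begin{equation}\label{eq:gamma}
\gamma_x(dq)\propto\exp\Big(-\sum_jv_j(q_{(j)})-\frac{|q-y|^2}{2\sigma^2}\Big)dq,\qquad y=x-\sigma^2\nabla U(x).
\end{equation}
This is a product measure. If $G_j$ is the distribution function of its $j$-th factor, the formula
\begin{equation}\label{eq:reflection}
q^*_{(j)}=G_j^{-1}\big(1-G_j(q_{(j)})\big),\qquad j=1,\dots,d,
\end{equation}
defines an involution that preserves $\gamma_x$. Let $R$ be the mapping in phase space that keeps $x$ fixed and replaces $q$ by $q^*$, and let $S(q,p)=(q,-p)$. One time-step is
$$
\psi_h=S\circ R,\qquad\psi_h(q,p)=\big(q^*,(q^*-x)/\sigma\big).
$$
It requires one evaluation of $\nabla U$. Since $R$ and $S$ are involutions, $\psi_h^{-1}=S\circ\psi_h\circ S$, so that $\psi_h$ is reversible.

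If the $v_j$ vanish, then $q^*=2y-q$ and the time-step reads
$$
x=q+\frac h2p,\qquad p^*=p-h\nabla U(x),\qquad q^*=x+\frac h2p^*.
$$
This is the {\em position Verlet} integrator. For nonzero $v_j$ we regard the scalar operations (\ref{eq:reflection}) as exact. They may be written in terms of the normal distribution function and its inverse for box constraints or for $v_j(t)=|t|$.

The link between (\ref{eq:H}) and (\ref{eq:gamma}) is provided by the function
$$
B(q,x)=W(q)-W(x)-\nabla W(x)^T(q-x).
$$
When $p=(x-q)/\sigma$ is substituted in (\ref{eq:H}), the two terms in $q^T\Lambda q$ cancel. On completing the square we find
\begin{equation}\label{eq:square}
H_h=B(q,x)+\sum_jv_j(q_{(j)})+\frac{|q-y|^2}{2\sigma^2}+(\mbox{a function of }x).
\end{equation}
Hence, if $\nu_x$ is the conditional law of $q$ given $x$ under $\Pi$, then $\gamma_x\propto e^{B(\cdot,x)}\nu_x$. Let $\Gamma$ be the probability measure in phase space that has the same $x$-marginal as $\Pi$ and has conditional laws $\gamma_x$. Writing $R\mu$ for the image of a measure $\mu$ under $R$, we have
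\begin{equation}\label{eq:Gamma}
S\Pi=\Pi,\qquad R\Gamma=\Gamma,\qquad\Gamma=e^b\,\Pi,\qquad b=B-\log\int e^{B(q',x)}\nu_x(dq').
\end{equation}

With a trajectory $z_i=(q_i,p_i)=\psi_h^i(z_0)$, $i=0,\dots,I$, we associate the quantity
\begin{equation}\label{eq:Delta}
\Delta=\sum_{i=0}^{I-1}\big(b(Rz_i)-b(z_i)\big)=W(q_I)-W(q_0)-\sum_{i=0}^{I-1}\nabla W(x_i)^T(q_{i+1}-q_i),
\end{equation}
where $x_i=q_i+\sigma p_i$. In the Verlet case $R$ preserves $|q-y|$, and (\ref{eq:square}) shows that $\Delta=H_h(z_I)-H_h(z_0)$. In that case products with $\Lambda$ are needed only at the ends of the trajectory.

\subsection{The algorithm}

A fresh momentum $p\sim\cN(0,\Omega^{-1})$ would require a matrix square root. We avoid this by carrying along one further vector $w\sim\cN(0,(\Id+A)^{-1})$, independent of $(q,p)$. From now on $\Pi$ and $\Gamma$ include this factor, and $R$ and $S$ leave $w$ unchanged. In the variables $s=(p+w)/\sqrt2$, $t=(p-w)/\sqrt2$, the law $\Pi_0$ of $(p,w)$ has density
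\begin{equation}\label{eq:st}
\propto\exp\Big(-\frac12|s|^2-\frac12|t|^2+s^TAt\Big),
\end{equation}
and both of its conditional laws have unit covariance. Table \ref{tab:alg} describes one step of the Markov chain.

\begin{table}[ht]
\hrule
\bigskip
Given the current state $(q,p,w)$ and the parameters $h>0$, $N>1$.
\begin{enumerate}
\item With probability $1/2$, replace $p$ by $-p$.
\item Draw $I\geq0$ with $\mathbb{P}(I=i)=N^{-1}(1-N^{-1})^i$. Compute $(q^*,p^*)=\psi_h^I(q,p)$ and $\Delta$ in (\ref{eq:Delta}). With probability $\min(1,e^{-\Delta})$, replace $(q,p)$ by $(q^*,p^*)$; otherwise replace $p$ by $-p$.
\item Carry out one of the following, each with probability $1/2$.
\begin{enumerate}
\item Set $x=q+\sigma p$, draw $q^*\sim\gamma_x$ and set $\Delta'=B(q^*,x)-B(q,x)$. With probability $\min(1,e^{-\Delta'})$, replace $(q,p)$ by $(q^*,(x-q^*)/\sigma)$.
\item Set $s=(p+w)/\sqrt2$. Draw $t^*\sim\cN(As,\Id)$ and then $s^*\sim\cN(At^*,\Id)$. Replace $p$ by $(s^*+t^*)/\sqrt2$ and $w$ by $(s^*-t^*)/\sqrt2$.
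\end{enumerate}
\end{enumerate}
\hrule
\caption{\em One Markov step of HMC with modified kinetic energy.}
\label{tab:alg}
\end{table}

\begin{theorem}\label{th:valid}
If $h^2\|\Lambda\|<4$, the algorithm in Table \ref{tab:alg} leaves invariant the measure $\Pi$, whose $q$-marginal is $\pi$. If in addition $W$ is affine, then $\Delta=\Delta'=0$ identically and no proposal is rejected.
\end{theorem}
{\em Proof.} Item 1 preserves $\Pi$. Item 3(a) is an independence Metropolis--Hastings update of $\nu_x$ with proposal $\gamma_x\propto e^B\nu_x$, and item 3(b) is a Gibbs sweep for (\ref{eq:st}).

For item 2, fix $I$. From (\ref{eq:Gamma}) we have $\int(f\circ R)\,e^{b-b\circ R}d\Pi=\int f\,d\Pi$ for $f\geq0$. By induction,
\begin{equation}\label{eq:change}
\int(f\circ\psi_h^I)\,e^{-\Delta}\,d\Pi=\int f\,d\Pi.
\end{equation}
The same identity holds with $\Phi=S\circ\psi_h^I$ in place of $\psi_h^I$. The mapping $\Phi$ is an involution, and $\Delta\circ\Phi=-\Delta$ because the trajectory from $\Phi z$ visits the points $q_i$, $x_i$ in reverse order. Taking $f=(f_1\circ\Phi)f_2\min(1,e^{-\Delta})$, we see that $\int f_1\,(f_2\circ\Phi)\min(1,e^{-\Delta})\,d\Pi$ is symmetric in $f_1$, $f_2$. Thus the Metropolis move with proposal $\Phi$ is reversible with respect to $\Pi$. Item 2 is that move followed by $S$.

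Finally, $B\equiv0$ when $W$ is affine. \hfill$\Box$
\medskip

No convexity has been used. For instance, there are no rejections for the lattice $\phi^4$ model with double-well sites, at any volume.

\section{The acceptance probability}

From now until the end of Section 5 we assume
\begin{equation}\label{eq:h}
0\preceq\Lambda\preceq L\,\Id,\qquad h^2L\leq2,
\end{equation}
so that $\|A\|\leq1/2$ and $\Id/2\preceq\Omega\preceq\Id$. We measure the anharmonicity by a number $F=F_1+F_2$ such that $W=W_1+W_2$, with $W_1,W_2\in C^2$ and
\begin{equation}\label{eq:F}
\sup_q\|\nabla^2W_1(q)\|_{\tr}\leq F_1,\qquad\sqrt d\,\sup_q\|\nabla^2W_2(q)\|\leq F_2.
\end{equation}
The trace norm $\|\cdot\|_{\tr}$ is the sum of the moduli of the eigenvalues. The main case is $W_2=0$. The second term is included so that $F=L\sqrt d$ is admissible whenever $0\preceq\nabla^2U\preceq L\,\Id$.

The number $F$ enters only through the following estimate for the residual force
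$$
r=\nabla_qB(q,x)=\nabla W(q)-\nabla W(x).
$$
We write $\mu(f)=\int f\,d\mu$.

\begin{proposition}\label{prop:r}
Assume (\ref{eq:h}) and (\ref{eq:F}) with $F>0$. Then
$$
\Pi(|r|^2)\leq6\sigma^2F^2,\qquad\Pi\Big(\exp\frac{|r|^2}{100\,\sigma^2F^2}\Big)\leq\frac43.
$$
\end{proposition}
{\em Proof.} Fix $q$. The vector $u=x-q$ is centered Gaussian, with covariance $\sigma^2\Id\preceq\Sigma\preceq2\sigma^2\Id$. The contribution of $W_2$ to $r$ has norm at most $F_2|u|/\sqrt d$, and hence mean square at most $2\sigma^2F_2^2$.

The Frobenius norm does not exceed the trace norm. By the Gaussian Poincar\'e inequality, the total variance of $\nabla W_1(q+u)$ is therefore at most $2\sigma^2F_1^2$. For the mean we have
\begin{eqnarray*}
\E\,\nabla W_1(q+u)-\nabla W_1(q)&=&\int_0^1\E\big[\nabla^2W_1(q+\tau u)\,u\big]\,d\tau\\
&=&\int_0^1\E\big[\tr\big(\Sigma\nabla^2W_1(q+\tau u)\big)\,\Sigma^{-1}u\big]\,d\tau.
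\end{eqnarray*}
Indeed, after mollifying $W_1$, Gaussian integration by parts turns each integrand into $\tau\,\E[\nabla\tr(\Sigma\nabla^2W_1)(q+\tau u)]$, and the mollification may be removed by dominated convergence. The trace is bounded by $2\sigma^2F_1$, and $\Sigma^{-1}u$ has covariance $\preceq\sigma^{-2}\Id$. So the mean has norm at most $2\sigma F_1$, and the contribution of $W_1$ has mean square at most $6\sigma^2F_1^2$. The first bound follows from the triangle inequality.

The variable $X=|r|/(\sigma F)$ has mean less than 3 and is a $\sqrt2$-Lipschitz function of a standard normal vector. By Gaussian concentration, $Y=(X-3)_+$ satisfies $\mathbb{P}(Y^2>\tau)\leq e^{-\tau/4}$. Since $X^2\leq18+2Y^2$, we obtain $\E\,e^{X^2/100}\leq e^{0.18}/0.92<4/3$. \hfill$\Box$
\medskip

The next result takes the place of the bound $\sum_j\rho(\omega_jh)$ of \cite{bcss}. It does not require $U$ to be convex.

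\begin{proposition}\label{prop:acc}
Assume (\ref{eq:h}), (\ref{eq:F}) and that the $v_j$ are convex. At stationarity, a trajectory of $I$ time-steps is rejected with probability at most $Ih^2F$.
\end{proposition}
{\em Proof.} Let $\|\mu-\mu'\|_{\rm TV}=\sup_{\mathcal E}|\mu(\mathcal E)-\mu'(\mathcal E)|$. By (\ref{eq:change}) and (\ref{eq:Gamma}), the probability of rejection is
$$
\Pi\big((1-e^{-\Delta})_+\big)=\|\Pi-\psi_h^I\Pi\|_{\rm TV}\leq I\,\|\Pi-R\Pi\|_{\rm TV}\leq2I\,\|\Pi-\Gamma\|_{\rm TV}.
$$
The potential of $\gamma_x$ is $\sigma^{-2}$-strongly convex. Its logarithmic Sobolev inequality \cite{bgl} gives $\KL(\nu_x|\gamma_x)\leq\sigma^2\nu_x(|r|^2)/2$, where $\KL$ denotes relative entropy. By Pinsker's inequality and Proposition \ref{prop:r}, $\|\Pi-\Gamma\|_{\rm TV}^2\leq\frac32\sigma^4F^2$. The probability is thus at most $\sqrt6\,I\sigma^2F\leq Ih^2F$. \hfill$\Box$

\section{The cost of sampling}

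A high acceptance rate does not by itself imply fast convergence. Our main result shows that the chain does converge quickly when trajectories have mean duration of order $m^{-1/2}$. We denote by $P$ the transition kernel in Table \ref{tab:alg} and put $D(\mu)=\KL(\mu|\Pi)$. An {\em evaluation} is a computation of $U$ and $\nabla U$ at one point, or one product with $\Lambda$. On average, a Markov step takes $\mathcal{O}(N)$ evaluations and $\mathcal{O}(Nd)$ further scalar operations.

\begin{theorem}\label{th:cost}
Suppose that $U$ and the $v_j$ are convex, that $V(q)-m|q|^2/2$ is convex, that $0\preceq\Lambda\preceq L\,\Id$ with $0<m\leq L$, and that (\ref{eq:F}) holds. Take $N=6/(h\sqrt m)$.
\begin{enumerate}
\item Let $F=0$ and $h=\sqrt{2/L}$. A Markov step then needs on average at most $3\sqrt{2L/m}+1$ evaluations, and
$$
D(\mu P)\leq\frac78\,D(\mu)
$$
for every law $\mu$. At stationarity, the lag-$n$ autocorrelation of every square-integrable function has modulus at most $(7/8)^{n/2}$.
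\item Let $F\geq0$ and $0<\varepsilon<1$, and let the initial law of $(q,p,w)$ have density at most $\beta$ with respect to $\Pi$. Set
$$
\ell=1+\log(\beta/\varepsilon),\qquad h=\min\Big\{\sqrt{2/L},\ 10^{-5}\frac{\sqrt m}{F\ell}\Big\}.
$$
After $\mathcal{O}(\ell)$ steps, the lazy chain with kernel $(\Id+P)/2$ is within $\varepsilon$ of $\Pi$ in total variation. The expected number of evaluations is
$$
\mathcal{O}\Big(\ell\sqrt{L/m}+\ell^2F/m\Big).
$$
\end{enumerate}
The implied constants are absolute.
\end{theorem}

Let us give three illustrations. In the test problem of \cite{bcss}, with frequencies $\omega_j=j$, a Markov step costs about $4.3d$ evaluations and is always accepted; to keep the energy error of standard Verlet bounded over a trajectory of the same duration takes order $d^{5/4}$. Gaussians restricted to boxes, and Gaussian fields observed site by site through log-concave likelihoods, also have $F=0$. For a regression term $W(q)=\sum_i\lambda_i(a_i^Tq)$ with $0\leq\lambda_i''\leq1$ one may take $F=\sum_i|a_i|^2$, however large the dimension of the Gaussian prior.
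\medskip

{\em Remark.} The dimension does enter the initialization. Suppose that only $q$ is warm. Standard normal $(p,w)$ have relative entropy $-\frac12\log\det(\Id-A^2)\leq d$ with respect to $\Pi_0$. By Proposition \ref{prop:refresh} below, $\mathcal{O}(\log(2d/\varepsilon))$ preliminary repetitions of item 3(b) bring them within $\varepsilon$ of $\Pi_0$ in total variation. This adds at most $\varepsilon$ to the final error.
\medskip

{\em Remark.} If $F=0$ no warm start is needed. With $x_0$ the mode of $\pi$, draw $x\sim\cN(x_0,\sigma^2\Id)$, $q\sim\gamma_x$ and $w\sim\cN(0,\Id)$. The $x$-marginal of $\Pi$ is the mixture over $q\sim\pi$ of the laws $\cN(q,\sigma^2\Omega^{-1})$. By convexity of relative entropy, $D\leq L\,\pi(|q-x_0|^2)+d\leq2\kappa d$, where $\kappa=L/m$. Accuracy $\varepsilon$ therefore costs $\mathcal{O}(\sqrt\kappa\log(2\kappa d/\varepsilon))$ evaluations. At fixed small accuracy this matches the lower bound of order $\sqrt\kappa\log d$ for Gaussian targets, proved in \cite{chewi} for $\kappa$ up to a small power of $d$.

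\section{Convergence of the chain}

In this section the standing hypotheses of Theorem \ref{th:cost} and the condition $h^2L\leq2$ are in force. Note that $N>4$ and $N\sigma\sqrt m=3$. We set
$$
\eta=4h^2F,\qquad\delta=N\eta=24hF/\sqrt m,
$$
and assume $\delta\leq1/6$, so that $\eta\leq\delta/4\leq1/24$.

\subsection{Preliminaries}

We use freely the chain rule, convexity and data processing for relative entropy, and the entropy inequality $\mu(f)\leq\KL(\mu|\nu)+\log\nu(e^f)$. The last implies that laws with $D<\infty$ have finite second moments. We also need the following results, where $\mathcal W$ is the quadratic Wasserstein distance and $\gamma$ is the standard normal law.
\begin{enumerate}
\item[(A)] (Brenier, Knott--Smith; see \cite{villani}.) Consider laws with finite second moments. A law with a density is carried to any other law by the gradient $T$ of a convex function. Conversely, if such a gradient carries $\alpha$ to $\alpha'$, then $\mathcal W(\alpha,\alpha')^2=\int|q-T(q)|^2\alpha(dq)$.
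\item[(B)] (Caffarelli \cite{caffarelli}, see also \cite{fgp}.) Let $\nu\propto e^{-\Psi}$, where $\Psi(q)-|q|^2/(2c^2)$ is convex and may take the value $+\infty$. Then the map in (A) from $\gamma$ to $\nu$ is $c$-Lipschitz. Consequently Talagrand's inequality $\mathcal W(\alpha,\nu)^2\leq2c^2\KL(\alpha|\nu)$ holds.
\item[(C)] (Fathi \cite{fathi}, Theorem 1.1.) If $\alpha$ has mean zero and $\alpha'$ is arbitrary, then $\mathcal W(\alpha,\alpha')^2\leq2\KL(\alpha|\gamma)+2\KL(\alpha'|\gamma)$.
\item[(D)] (Maurey--Pisier \cite{pisier}.) If $f$ is locally Lipschitz and $\xi,\xi'\sim\gamma$ are independent, then $\E\,e^{f(\xi)-f(\xi')}\leq\E\exp(\frac54|\nabla f(\xi)|^2)$. This follows from Jensen's inequality along the quarter circle $\xi\sin\tau+\xi'\cos\tau$.
\end{enumerate}

The flip $S$ conserves $D$, while the reflection $R$ conserves $\tilde D(\mu)=\KL(\mu|\Gamma)$. We first check that these two quantities are close.

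\begin{proposition}\label{prop:compare}
$D(\mu)$ is finite if and only if $\tilde D(\mu)$ is finite. In that case $D(\mu)=\tilde D(\mu)+\mu(b)$ and
\begin{equation}\label{eq:br}
\mu(|b|)\leq\eta\,(1+D(\mu)),\qquad\sigma^2\mu(|r|^2)\leq\eta^2(1+D(\mu)).
\end{equation}
In particular,
\begin{equation}\label{eq:compare}
(1-\eta)(1+D(\mu))\leq1+\tilde D(\mu)\leq(1+\eta)(1+D(\mu)).
\end{equation}
\end{proposition}
{\em Proof.} If $F=0$, then $b$ and $r$ vanish. Let $F>0$. Given $x$, let $q,q'\sim\nu_x$ be independent. By (\ref{eq:Gamma}), $e^{-b}$ is the average over $q'$ of $e^{B(q',x)-B(q,x)}$. The powers with exponents $\pm1/\eta$ are convex functions, so that
$$
\nu_x(e^{\pm b/\eta})\leq\E\,e^{(B(q,x)-B(q',x))/\eta}\leq\nu_x\Big(\exp\frac{5\sigma^2|r|^2}{2\eta^2}\Big).
$$
The second inequality is (D) combined with (B). Indeed the potential $V(q)+(x-q)^T\Omega(x-q)/(2\sigma^2)$ of $\nu_x$ satisfies the hypothesis of (B) with $c^2=2\sigma^2$.

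Since $\eta=16\sigma^2F$, the last exponent is at most $|r|^2/(100\sigma^2F^2)$. Proposition \ref{prop:r} then gives $\Pi(e^{|b|/\eta})\leq8/3<e$ and $\Pi(e^{\sigma^2|r|^2/\eta^2})<e$. The entropy inequality yields (\ref{eq:br}). Also $\Gamma(e^{|b|})\leq\Pi(e^{2|b|})<\infty$, so that $\mu(|b|)$ is finite as soon as either $D(\mu)$ or $\tilde D(\mu)$ is. The remaining statements follow from $\Gamma=e^b\Pi$. \hfill$\Box$

\begin{proposition}\label{prop:refresh}
Item 3(b) multiplies the relative entropy of $(p,w)$ with respect to $\Pi_0$ by a factor at most $1/4$.
\end{proposition}
{\em Proof.} The vector $s^*$ has the correct conditional law given $t^*$. Hence the new relative entropy is that of $t^*$ with respect to the marginal $\cN(0,(\Id-A^2)^{-1})$ of (\ref{eq:st}). After standardization, the transition from $s$ to $t^*$ is $s\mapsto As+(\Id-A^2)^{1/2}\xi$, with $\xi\sim\gamma$. It may be written as the transition of this form with matrix $\Id/2$, followed by the one with matrix $2A$. Both preserve $\gamma$. The first is the Ornstein--Uhlenbeck semigroup at time $\log2$, which contracts relative entropy by the factor $1/4$ \cite{bgl}. Finally, the relative entropy of $s$ is at most that of $(p,w)$. \hfill$\Box$

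\subsection{Laws that are invariant under the reflection}

For a law $\mu$ of $(q,p,w)$, define
$$
K_1=\E\,\KL\big({\rm law}(p,w\,|\,q)\,\big|\,\Pi_0\big),\qquad K_2=\E\,\KL\big({\rm law}(q\,|\,x,w)\,\big|\,\gamma_x\big).
$$
These are the parts of the entropy on which items 3(b) and 3(a) act. The relative entropy of the $q$-marginal of $\mu$ with respect to $\pi$ is $D(\mu)-K_1$.

\begin{proposition}\label{prop:key}
Suppose that $R\mu=\mu$ and $D(\mu)<\infty$. Let $T$ be the map in (A) from the $q$-marginal of $\mu$ to $\pi$, and let $g(q)=q-T(q)$. Then $\mu(|g|^2)\leq2D(\mu)/m$ and
\begin{equation}\label{eq:key}
D(\mu)\leq K_1+2K_2+\sigma^{-1}\mu(p^T\Omega g)+\mu(r^Tg).
\end{equation}
\end{proposition}
{\em Proof.} The first bound is Talagrand's inequality. For the second, let $\hat\mu$ be the law of $(T(q),p+g/\sigma,w)$. This transformation leaves $x$ and $w$ unchanged. We estimate $D(\hat\mu)$ in two ways.

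We first condition on $q$. Since $T(q)\sim\pi$, data processing bounds $D(\hat\mu)$ by the mean relative entropy of ${\rm law}(p+g/\sigma,w\,|\,q)$ with respect to $\Pi_0$. The effect of a translation on entropy relative to a Gaussian is explicit, and we get
\begin{equation}\label{eq:upper}
D(\hat\mu)\leq K_1+\frac1\sigma\mu(p^T\Omega g)+\frac1{2\sigma^2}\mu(g^T\Omega g)<\infty.
\end{equation}

We next condition on $(x,w)$. Let $\alpha$ be the conditional law of $q$, so that $T\alpha$ is that of $T(q)$. Let $\Theta$ be the coordinatewise increasing map that carries $\gamma$ to $\gamma_x$. It is injective, it is $\sigma$-Lipschitz by (B), and it transforms the reflection (\ref{eq:reflection}) into $\xi\mapsto-\xi$. Since $R\mu=\mu$, the law $\Theta^{-1}\alpha$ is even for almost every $(x,w)$. It has finite entropy relative to $\gamma$, and hence mean zero. We apply (C) to $\Theta^{-1}\alpha$ and $\Theta^{-1}T\alpha$, and use (A), to find
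$$
\alpha(|g|^2)=\mathcal W(\alpha,T\alpha)^2\leq2\sigma^2\big(\KL(\alpha|\gamma_x)+\KL(T\alpha|\gamma_x)\big).
$$
The laws $\mu$ and $\hat\mu$ have the same $(x,w)$-marginal. Averaging and using the chain rule,
$$
\tilde D(\hat\mu)-\tilde D(\mu)=\E\,\KL(T\alpha|\gamma_x)-K_2\geq\frac1{2\sigma^2}\mu(|g|^2)-2K_2.
$$
As a function of $q$, $B(q,x)+q^T\Lambda q/2$ differs from $U$ by an affine function and is therefore convex. It follows that
$$
\hat\mu(b)-\mu(b)=\mu\big(B(q-g,x)-B(q,x)\big)\geq-\mu(r^Tg)-\frac12\mu(g^T\Lambda g).
$$
We add the last two displays and recall that $\Omega=\Id-\sigma^2\Lambda$:
$$
D(\hat\mu)-D(\mu)\geq\frac1{2\sigma^2}\mu(g^T\Omega g)-2K_2-\mu(r^Tg).
$$
When this is compared with (\ref{eq:upper}), the terms quadratic in $g$ cancel and (\ref{eq:key}) remains. \hfill$\Box$

\subsection{One Markov step}

Let $Q$ be the kernel obtained from Table \ref{tab:alg} by accepting all proposals.

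\begin{proposition}\label{prop:step}
If a law $\mu_{\rm in}$ has $D_0=D(\mu_{\rm in})<\infty$, then
$$
D(\mu_{\rm in}Q)\leq\frac78D_0+7\delta(1+D_0),\qquad\|\mu_{\rm in}P-\mu_{\rm in}Q\|_{\rm TV}\leq5\delta(1+D_0).
$$
\end{proposition}
{\em Proof.} We follow the transition $Q$ through its items.

{\em The trajectory.} The law $\mu_0$ after item 1 satisfies $S\mu_0=\mu_0$ and $D(\mu_0)\leq D_0$. Put $\mu_i=\psi_h^i\mu_0$, $\theta=1-1/N$ and $\lambda=(1+\eta)/(1-\eta)\leq1+3\eta$. Since $R$ conserves $\tilde D$ and $S$ conserves $D$, (\ref{eq:compare}) gives
\begin{equation}\label{eq:growth}
1+D(\mu_i)\leq\lambda^i(1+D_0).
\end{equation}
Moreover
\begin{equation}\label{eq:geom}
\frac1N\sum_{i\geq0}\theta^i\lambda^{i+1}=1+\frac{N(\lambda-1)}{1-(N-1)(\lambda-1)}\leq1+6\delta\leq2.
\end{equation}
The law after item 2 is $\bar\mu=N^{-1}\sum_i\theta^i\mu_i$. With $\mu^+=\psi_h\bar\mu$, we have $\bar\mu=(1-\theta)\mu_0+\theta\mu^+$. We shall apply Proposition \ref{prop:key} to
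\begin{equation}\label{eq:mu}
\mu=\frac12(\bar\mu+R\bar\mu)=\frac12\big((1-\theta)\mu_0+\theta\mu^++S\mu^+\big).
\end{equation}
By convexity, (\ref{eq:growth}) and (\ref{eq:geom}), the laws $\mu_0$, $\bar\mu$, $\mu^+$ and $\mu$ all have relative entropy at most
$$
D_*=D_0+6\delta(1+D_0),
$$
and $1+D_*\leq2(1+D_0)$. In the rest of the proof $D$, $K_1$, $K_2$ and $g$ refer to $\mu$.

The function $p^T\Omega g(q)$ is odd in $p$ and $\mu$-integrable. From (\ref{eq:mu}) and $S\mu_0=\mu_0$,
$$
\mu(p^T\Omega g)=-\frac1{2N}\,\mu^+(p^T\Omega g).
$$
For each real $\tau$, the function $\exp(\tau p^T\Omega g-\tau^2g^T\Omega g/2)$ has mean 1 under $\Pi$. The entropy inequality, optimized over $\tau$, gives
$$
\mu^+(p^T\Omega g)^2\leq2D_*\,\mu^+(|g|^2)\leq4D_*\,\mu(|g|^2)\leq8D_*^2/m.
$$
Since $N\sigma\sqrt m=3$, we get $\sigma^{-1}|\mu(p^T\Omega g)|\leq D_*/2$. Similarly, (\ref{eq:br}) and the Cauchy--Schwarz inequality give $\mu(r^Tg)\leq\delta(1+D_*)/2$. Thus (\ref{eq:key}) becomes
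\begin{equation}\label{eq:K}
K_1+2K_2\geq D-\frac12D_*-\frac\delta2(1+D_*).
\end{equation}

{\em Item 3(a).} The laws $\bar\mu$ and $\mu$ have the same $(x,w)$-marginal. The resulting law $\mu_a$ therefore has $\tilde D(\mu_a)=\tilde D(\mu)-K_2$. By (\ref{eq:compare}),
\begin{equation}\label{eq:a}
D(\mu_a)\leq D-K_2+3\eta(1+D_*).
\end{equation}

{\em Item 3(b).} By (\ref{eq:mu}), the $q$-marginal of $\bar\mu$ is a mixture of those of $\mu$ and $\mu_0$, in which the former has weight $2\theta/(1+\theta)\geq2/3$. Its relative entropy $\bar D$ with respect to $\pi$ is thus at most $\frac23(D-K_1)+\frac13D_*$. We apply Proposition \ref{prop:refresh} conditionally on $q$. The resulting law $\mu_b$ satisfies
$$
D(\mu_b)\leq\bar D+\frac14\big(D(\bar\mu)-\bar D\big)\leq\frac12(D-K_1)+\frac12D_*.
$$

Now $\mu_{\rm in}Q=(\mu_a+\mu_b)/2$. Using (\ref{eq:K}), $D\leq D_*$ and $\eta\leq\delta/4$, we conclude that
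$$
D(\mu_{\rm in}Q)\leq\frac34D+\frac14D_*-\frac14(K_1+2K_2)+\frac32\eta(1+D_*)\leq\frac78D_*+\frac\delta2(1+D_*).
$$
This implies the first assertion.

{\em Rejections.} Run $P$ and $Q$ with the same random numbers. They agree unless a test fails along the path of $Q$, an event of probability at most $\E|\Delta|+\frac12\E|\Delta'|$. By (\ref{eq:br}) and (\ref{eq:growth}), the term $b(Rz_i)-b(z_i)$ in (\ref{eq:Delta}) has mean modulus at most $2\eta\lambda^{i+1}(1+D_0)$. The variable $I$ is independent of $z_0$ and $\mathbb{P}(I>i)\leq\theta^i$, so that (\ref{eq:geom}) gives $\E|\Delta|\leq4\delta(1+D_0)$. By (\ref{eq:br}) and (\ref{eq:a}),
$$
\E|\Delta'|\leq\bar\mu(|b|)+\mu_a(|b|)\leq3\eta(1+D_*)\leq\frac32\delta(1+D_0).
$$
The second assertion follows. \hfill$\Box$

\subsection{Proof of Theorem \ref{th:cost}}

{\em Part 1.} If $F=0$, then $\delta=0$ and $P=Q$, and Proposition \ref{prop:step} is the stated contraction. We apply it to $(1+\tau f)\Pi$, with $f$ bounded and of mean zero, and let $\tau\rightarrow0$. This shows that the adjoint of $P$, and hence $P$, has norm at most $\sqrt{7/8}$ on the functions of mean zero in $L^2(\Pi)$. The tests need not be computed. Item 2 then takes $N-1$ evaluations on average and item 3 takes at most two.
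\medskip

{\em Part 2.} The choice of $h$ gives $\delta\leq1/(4000\ell)$. Let $a_0=\varepsilon^2/(2\beta^2)$, consider a set $\mathcal E$ with $a_0\leq\Pi(\mathcal E)\leq1/2$, and let $\mu_{\rm in}$ be $\Pi$ conditioned on $\mathcal E$. Then $D_0=-\log\Pi(\mathcal E)$ satisfies $D_0\geq\log2$ and $1+D_0\leq2\ell$. Proposition \ref{prop:step} yields
$$
D(\mu_{\rm in}Q)\leq0.9\,D_0,\qquad\|\mu_{\rm in}P-\mu_{\rm in}Q\|_{\rm TV}\leq1/400.
$$
Let $\tau=\mu_{\rm in}Q(\mathcal E^c)$ and let $\mathcal H(\tau)$ be its binary entropy in bits. By data processing,
$$
D(\mu_{\rm in}Q)\geq(1-\tau)D_0-\mathcal H(\tau)\log2\geq\big(1-\tau-\mathcal H(\tau)\big)D_0.
$$
Hence $\tau+\mathcal H(\tau)\geq0.1$, which forces $\tau>1/100$. So $\mu_{\rm in}P(\mathcal E^c)\geq\phi$, where $\phi=1/200$. If $(Z,Z')$ is a stationary transition of $P$, we have shown that
\begin{equation}\label{eq:flux}
\mathbb{P}(Z\in\mathcal E,\,Z'\notin\mathcal E)\geq\phi\,\big(\Pi(\mathcal E)-a_0\big)\qquad\mbox{whenever }\Pi(\mathcal E)\leq1/2.
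\end{equation}
By stationarity the flux into $\mathcal E$ has the same value.

What remains is a standard conductance argument (cf.\ \cite{ls}), which we include because $P$ is not reversible. Let $0\leq f\leq\beta$ be a density with respect to $\Pi$ and let $f_0$ be a median of $f$. Put $k=(f-f_0)|f-f_0|$ and $v=\Pi(|k|)\geq{\rm Var}(f)$. The range of $k$ lies in an interval of length at most $\beta^2$. Integrating (\ref{eq:flux}) over the level sets of $k$, and then using the Cauchy--Schwarz inequality, we find
$$
2\phi\,(v-a_0\beta^2)\leq\E|k(Z)-k(Z')|\leq2\sqrt v\,\Big(\E\big(f(Z)-f(Z')\big)^2\Big)^{1/2}.
$$
As long as ${\rm Var}(f)\geq\varepsilon^2=2a_0\beta^2$, this gives $\E(f(Z)-f(Z'))^2\geq\phi^2\,{\rm Var}(f)/4$.

After one lazy step the density is the conditional expectation of $(f(Z)+f(Z'))/2$ given $Z'$. It is again bounded by $\beta$. By Jensen's inequality its variance is at most
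$$
{\rm Var}(f)-\frac14\E\big(f(Z)-f(Z')\big)^2.
$$
Thus the variance, initially at most $\beta$, never increases, and it contracts by the factor $1-\phi^2/16$ until it falls below $\varepsilon^2$. This takes $\mathcal{O}(\ell)$ steps, after which the total variation distance is at most $\varepsilon$. Each step costs on average $\mathcal{O}(N)=\mathcal{O}(\sqrt{L/m}+\ell F/m)$ evaluations. \hfill$\Box$

\section{Algorithms that discard the momentum}

In standard HMC the momentum is drawn afresh at each step, and the positions form a Markov chain. We now show that Part 1 of Theorem \ref{th:cost} has no counterpart for such chains. For a centered Gaussian target, values of the potential, forces and Hessian--vector products all reduce to products with the precision matrix $\Lambda$.

\begin{theorem}\label{th:lower}
Fix $0<m<L$ and $k_0>0$. For each $d$, consider a randomized procedure that receives $q\in\R^d$, obtains information on $\Lambda$ only through adaptively chosen products $\Lambda z$, and returns $q'\in\R^d$. Suppose that, for every symmetric $\Lambda$ with spectrum in $[m,L]$ and for $q\sim\cN(0,\Lambda^{-1})$, the output also has law $\cN(0,\Lambda^{-1})$ and the expected number of products is at most $k_0$. Then
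$$
\sup_\Lambda\,\max_j\,{\rm Corr}\big(|q_{(j)}|,|q'_{(j)}|\big)\rightarrow1,\qquad d\rightarrow\infty.
$$
\end{theorem}
{\em Proof.} We begin with a reduction to Krylov spaces, in the spirit of \cite{chewi}. Let $\Lambda_d$ be diagonal with entries $m+(L-m)j/d$. Let $O$ be a uniformly distributed orthogonal matrix and $\xi_0$ an independent standard normal vector. We run the procedure with $\Lambda=O^T\Lambda_dO$ and $q=O^T\bar q$, where $\bar q=\Lambda_d^{-1/2}\xi_0$.

The matrix $O$ may be generated as it is needed. At each moment it is known on a subspace $E$, with image $\bar E$, and conditionally on the past it is uniform among the orthogonal extensions. To evaluate $Oz$, we send the component of $z$ orthogonal to $E$ along the projection onto $\bar E^\perp$ of the next member of a sequence $\xi_1,\xi_2,\dots$ of independent standard normal vectors. To evaluate $O^T\bar z$ we proceed symmetrically with a second sequence, and this adds only $\bar z$ to $\bar E$. Initially $\bar E$ is spanned by $\bar q$. Each product $\Lambda z$ adds to $\bar E$ at most one $\xi_j$, and then the image under $\Lambda_d$ of one of its elements.

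Fix an integer $k$. On the event that at most $k$ products are used, we therefore have
$$
\xi':=\Lambda_d^{1/2}Oq'=c_0(\Lambda_d)\xi_0+\Lambda_d^{1/2}\sum_{j=1}^{k+1}c_j(\Lambda_d)\xi_j,
$$
where the $c_j$ are random polynomials of degree at most $k$. By hypothesis $\xi'$ is standard normal.

Let $\langle\cdot\rangle$ denote the average over $m\leq\zeta\leq L$. For $i=0,\dots,2k+1$, the quantity $d^{-1}\xi'^T\Lambda_d^i\xi'$ tends in probability to $\langle\zeta^i\rangle$. It is also a quadratic form in the coefficients of the $c_j$. By the law of large numbers, the matrix of that form tends in probability to the matrix of
$$
\Big\langle\zeta^i\Big(c_0(\zeta)^2+\zeta\sum_{j\geq1}c_j(\zeta)^2\Big)\Big\rangle.
$$
For $i=0$ the limit is positive definite. So, outside an event of vanishing probability, the coefficients lie in a fixed compact set. By compactness they approach, in probability, the set where the last display equals $\langle\zeta^i\rangle$ for all $i\leq2k+1$. On that set we have the polynomial identity
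$$
c_0(\zeta)^2+\zeta\sum_{j\geq1}c_j(\zeta)^2=1.
$$
Each term on the left is then bounded for $\zeta>0$, so that $c_0=\pm1$ and $c_j=0$ for $j\geq1$.

More than $k$ products are used with probability at most $k_0/k$, and $k$ is arbitrary. Hence $Y=d^{-1}\min_\pm|q'\pm q|^2$ tends to zero in probability. Its second moment is bounded, so that $\E\,Y\rightarrow0$. For some value of $O$ and some $j$, the mean square of $|q'_{(j)}|-|q_{(j)}|$ is at most $\E\,Y$. These two variables have the same law, with variance at least $1/(3L)$, and the result follows. \hfill$\Box$
\medskip

Several Markov steps may be regarded as one, so the theorem applies to any fixed budget of force evaluations. The algorithm in Table \ref{tab:alg} escapes it because the law of the stored vectors $p$ and $w$ depends on $\Lambda$.

\section{Conclusions}

On Gaussian targets, the growth with $d$ of the stationary cost of HMC cannot be removed by choosing a better explicit integrator while the momentum is discarded at each step. It disappears, for the Verlet integrator itself, when the kinetic energy is modified and the momentum is kept. The resulting chain is exact for general targets. Under the hypotheses of Theorem \ref{th:cost}, its cost from a warm start is governed by the condition number and the anharmonicity $F$.

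We have not optimized the constants, tested the algorithm numerically, or shown that the term $F/m$ is sharp. For $F>0$ the bound for the Metropolized chain requires a warm start. For nonconvex potentials, Theorem \ref{th:valid} applies, and so does Proposition \ref{prop:acc} if the $v_j$ are convex, but we have proved no rate of convergence.

\end{document}
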